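# The Complexity of Large Shapley Values in Query Answering

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a Boolean conjunctive query without self-joins, the Shapley value of a database fact is #P-hard to compute unless the query is hierarchical. We ask whether this hardness reaches the facts whose share in the answer is at least a constant, and we prove two dichotomies in data complexity for these queries. Large values can be computed exactly in polynomial time if the query is *cross-free*, a condition met by every query with at most three atoms. Otherwise, even values close to 1 are #P-hard to compute. Deciding whether a value reaches a fixed rational threshold is tractable for a strictly larger class, which we characterize. Outside that class it is PP-complete at each of the thresholds $1/2,1/3,\dots$. Finally, for every Boolean union of conjunctive queries, all thresholds outside a nowhere dense set of rationals can be tested in first-order logic. The lower bounds use exogenous facts and Turing reductions.

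## 1 Introduction

The Shapley value [Sha53] divides the worth of a coalition among its members. Livshits, Bertossi, Kimelfeld and Sebag [LBKS21] used it to explain query answers. In their setting the *exogenous* facts of a database are fixed, and the *endogenous* facts are inserted in a random order. The value of a fact for a Boolean query is the probability that its insertion makes the query true. When a monotone query holds in the database but not in its exogenous part, these values sum to one. Each value is then a share of the answer, and at most $1/\theta$ facts have a share of $\theta$ or more.

For a conjunctive query (CQ) without self-joins, Livshits et al. proved that the value is computable in polynomial time if the query is hierarchical, and is $\mathrm{FP}^{\#\mathrm P}$-complete otherwise. They also found a gap above zero: a nonzero value is at least inverse polynomial, so sampling approximates it well. Later work connected the problem to probabilistic databases and model counting [DFKM22, KOS24, BFL24], and treated negation [RKL20] and further aggregates [SK25]. Bienvenu, Figueira and Lafourcade [BFL24] showed that their lower bounds also apply to computing the maximum value in a database.

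Even the maximum may be tiny, however, and an explanation is most useful when some facts stand out. In this article we ask *whether large Shapley values are hard to compute*. Can we list exactly the facts that account for at least a tenth of an answer, and can we give their exact shares? Sampling alone does neither, since a value may be extremely close to the threshold.

We give three answers.

1. **Exact values** (Theorem 4.1). Call a CQ *cross-free* if fixing the variables of any one atom makes it hierarchical. For a Boolean cross-free CQ without self-joins, the presence of one fact with a constant share lets us compute *all* values in polynomial time. This covers the basic hard query $R(x),S(x,y),T(y)$ and the triangle query. For every other Boolean CQ without self-joins, the computation is #P-hard even for values promised to exceed $0.99$.

2. **Thresholds** (Theorem 4.3). From a Boolean CQ without self-joins, delete each connected component whose atoms all have the same variables. If the remainder is cross-free, every fixed rational threshold can be tested in polynomial time. Otherwise, each of the thresholds $1/2,1/3,\dots$ is PP-complete under Turing reductions.

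3. **Gaps** (Theorem 4.8). For every Boolean union of CQs, with self-joins allowed, all Shapley values lie in a closed set of rationals. For each threshold outside this nowhere dense set, a first-order query returns the facts that reach it. Hard thresholds thus have very easy ones arbitrarily close to them.

The lower bounds use exogenous facts, as do those of [LBKS21]. We also prove versions of the three results for the causal-effect measure.

The closest earlier work concerns propositional formulas. Building on Trevisan [Tre04], Akmal and Williams [AW21] showed that one can test in linear time whether a $k$-CNF formula is satisfied by at least a fixed rational fraction of the assignments. For 2-CNF formulas that pass the test, they also compute the exact count. Tantau [Tan22] proved that the satisfaction probabilities of $k$-CNF formulas have no infinite increasing sequence, and that every fixed strict threshold can be tested in NP. We borrow their use of disjoint sets and sunflowers in Lemmas 2.1, 4.4 and 4.5, and our third result adapts their gap phenomenon.

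The two dichotomies need further ideas. Our algorithm makes the database tree-like without changing the lineage, as Amarilli, Bourhis and Senellart [ABS16] did for inversion-free queries. We show that a large Shapley value permits such a rewriting for every cross-free query. Our threshold lower bound is possible because a Shapley value is a *difference* of two monotone quantities, and so can approach a threshold from both sides. PP-completeness was known for $k$-CNF formulas with one additional long clause [AW21] and for comparing power indices in weighted voting games [FH09]. In our setting both the width and the threshold are constants.

Section 2 fixes notation, and Section 3 defines the problems and the query classes. Section 4 proves the three theorems. Section 5 treats the causal effect, and Section 6 lists open problems.

## 2 Preliminaries

**Databases and queries.** A database $D$ is a finite set of facts, partitioned into exogenous facts $D_{\mathsf x}$ and endogenous facts $D_{\mathsf n}$. A Boolean CQ $q$ is a finite set of atoms over variables and constants. A *homomorphism* from $q$ to $D$ is an assignment $h$ of constants to the variables such that $h(q)\subseteq D$. The query holds if a homomorphism exists. A UCQ is a finite disjunction of CQs. A CQ has no *self-joins* if its atoms have distinct relation symbols.

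Let $A_x$ be the set of atoms that contain the variable $x$. A CQ is *hierarchical* if every two sets $A_x,A_y$ are nested or disjoint. Its *components* are the connected components of the graph that joins two atoms when they share a variable.

All queries are Boolean; a query with head variables is handled by substituting an answer for them. We study data complexity, so the query is fixed. We write $k$ for its number of atoms (for a UCQ, the maximum over its CQs) and $v$ for its number of variables. Hardness refers to polynomial-time Turing reductions.

**Lineage.** A *$k$-family* is a finite family of sets, each of size at most $k$. A set *satisfies* a family if it includes one of its members. The *lineage* of $q$ on $D$ is the $k$-family
$$\mathrm{Lin}(D,q)=\{h(q)\cap D_{\mathsf n} : h \text{ is a homomorphism from } q \text{ to } D\}.$$
For a UCQ we take the union over its CQs. For $E\subseteq D_{\mathsf n}$, the query holds in $D_{\mathsf x}\cup E$ exactly when $E$ satisfies the lineage. We sometimes write a lineage as a monotone Boolean formula.

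**Shapley value.** An element $f$ is *pivotal* for $E$ in a family $\mathcal F$ if $E\cup\{f\}$ satisfies $\mathcal F$ and $E$ does not. The value $\mathrm{Shapley}(\mathcal F,f)$ is the probability that $f$ is pivotal for the set of its predecessors in a uniformly random order of the elements. We put $\mathrm{Shapley}(D,q,f)=\mathrm{Shapley}(\mathrm{Lin}(D,q),f)$, which agrees with [LBKS21].

Let $P_{\mathcal F}(p)$ be the probability that $\mathcal F$ is satisfied when each element is present independently with probability $p$. Let $P^+_{\mathcal F}$ and $P^-_{\mathcal F}$ be this probability with $f$ forced to be present and absent, respectively. Put $\Delta_{\mathcal F,f}=P^+_{\mathcal F}-P^-_{\mathcal F}$. All of these are integer polynomials in $p$. The identity $\int_0^1p^i(1-p)^j\,dp=i!\,j!/(i+j+1)!$ gives Owen's formula [Owe72]:
$$\mathrm{Shapley}(\mathcal F,f)=\int_0^1\Delta_{\mathcal F,f}(p)\,dp.\tag{1}$$

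Suppose that $q$ has no self-joins and splits into parts $q'$ and $q''$ with no common variable. The two parts use disjoint sets of facts. So if $f$ is in a relation of $q'$, then
$$\Delta_{\mathrm{Lin}(D,q),f}=\Delta_{\mathrm{Lin}(D,q'),f}\cdot P_{\mathrm{Lin}(D,q'')}.\tag{2}$$

We also use the following estimate for $r\ge1$:
$$\int_0^1(1-p^k)^r\,dp\le\int_0^\infty \exp(-rp^k)\,dp\le r^{-1/k}.\tag{3}$$

**Lemma 2.1.** *Let $\mathcal F$ be a $k$-family with $\mathrm{Shapley}(\mathcal F,f)\ge\theta>0$ for some $f$. Then $\emptyset\notin\mathcal F$, and $\mathcal F$ has at most $\theta^{-k}+1$ pairwise disjoint members.*

*Proof.* If $\emptyset\in\mathcal F$, nothing is pivotal. Among $r+1$ pairwise disjoint members, at least $r$ avoid $f$. The element $f$ is pivotal only if none of those is fully present. By (1) and (3), $\theta\le r^{-1/k}$. ∎

**Independent sets.** In the lower bounds we use the variable $t=1-p$, and $\int$ denotes integration over $t\in[0,1]$. For a graph $G$ with $n$ vertices, let $I_G(t)$ be the probability that the present vertices form an independent set, when each vertex is *absent* independently with probability $t$. This is an integer polynomial of degree at most $n$, and $2^nI_G(1/2)$ is the number of independent sets. Computing that number is #P-hard for bipartite graphs [PB83].

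**Lemma 2.2.** *Let $W$ be a nonzero integer polynomial that is nonnegative on $[0,1]$. Given the coefficient list of $W$ and the numbers $\int Wt^iI_G$ for $i=0,\dots,n$, we can count the independent sets of $G$ in polynomial time.*

*Proof.* The numbers give a linear system in the coefficients of $I_G$. Its matrix $(\int Wt^{i+j})_{0\le i,j\le n}$ is positive definite, because $\int WQ^2>0$ for every nonzero real polynomial $Q$. ∎

## 3 Large Shapley Values of Database Facts

We separate finding the important facts from evaluating them.

**Definition 3.1.** Fix a query $q$ and a number $\theta\in(0,1]$. The input to both of the following problems is a database $D$ and a fact $f\in D_{\mathsf n}$.

- $\mathsf{Threshold}_\theta(q)$: decide whether $\mathrm{Shapley}(D,q,f)\ge\theta$.
- $\mathsf{Large}_\theta(q)$: output $\mathrm{Shapley}(D,q,f)$ if it is at least $\theta$, and output "small" otherwise.

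**Definition 3.2.** Variables $x$ and $y$ of a CQ *cross* if the CQ has four atoms as follows:

- $\alpha_{xy}$ contains both variables;
- $\alpha_x$ contains $x$ and not $y$;
- $\alpha_y$ contains $y$ and not $x$;
- $\alpha_0$ contains neither.

A CQ is *cross-free* if no two variables cross. A component is *flat* if all of its atoms have the same set of variables. We write $q^\circ$ for the possibly empty query obtained from $q$ by deleting its flat components.

The first three atoms are the usual witness that a query is not hierarchical. Hence $q$ is cross-free exactly when, for each atom, replacing its variables by constants throughout $q$ leaves a hierarchical query. The name comes from the theory of set systems [EG77]: hierarchical queries are those whose sets $A_x$ form a laminar family, and our condition says that they form a cross-free family.

**Example 3.3.** Every CQ with at most three atoms is cross-free. So is every CQ in which each atom omits at most one variable, such as the Loomis–Whitney joins. The publication queries of [LBKS21] illustrate all of the cases:
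$$\begin{aligned}
q_a&=\{\mathrm{Author}(x,y),\ \mathrm{Pub}(x,z)\},\\
q_b&=\{\mathrm{Author}(x,y),\ \mathrm{Pub}(x,z),\ \mathrm{Citations}(z,w)\},\\
q_c&=\{\mathrm{Author}(x,y),\ \mathrm{Pub}(x,\mathtt A),\ \mathrm{Citations}(\mathtt A,\mathtt{18}),\ \mathrm{Inst}(y,\mathtt{CA})\},\\
q_d&=\{\mathrm{Author}(x,y),\ \mathrm{Pub}(x,z),\ \mathrm{Citations}(z,w),\ \mathrm{Inst}(y,\mathtt{CA})\}.
\end{aligned}$$
The variables $x$ and $y$ cross in $q_c$ and in $q_d$. In $q_c$, the atom that contains neither is a flat component. The column "All values" below is due to [LBKS21], and the last two columns follow from Section 4.

| Query | Structure | All values | $\mathsf{Large}_{1/10}$ | $\mathsf{Threshold}_{1/10}$ |
|---|---|---|---|---|
| $q_a$ | hierarchical | polynomial | polynomial | polynomial |
| $q_b$ | cross-free, not hierarchical | #P-hard | polynomial | polynomial |
| $q_c$ | only $q^\circ$ is cross-free | #P-hard | #P-hard | polynomial |
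| $q_d$ | $q^\circ$ is not cross-free | #P-hard | #P-hard | #P-hard |

## 4 Complexity Results

Sections 4.1 and 4.2 classify the two problems for CQs without self-joins. Section 4.3 applies to all UCQs.

### 4.1 Exact Computation

**Theorem 4.1.** *Let $q$ be a Boolean CQ without self-joins.*

1. *Suppose that $q$ is cross-free. There is an algorithm that, given $D$ and a rational $\theta\in(0,1]$, either computes the Shapley values of all endogenous facts or correctly reports that all are below $\theta$. Its running time is $2^{O(\theta^{-kv})}$ times a polynomial in the input size. In particular, $\mathsf{Large}_\theta(q)$ is solvable in polynomial time for every fixed rational $\theta$.*
2. *Otherwise, $\mathsf{Large}_\theta(q)$ is $\mathrm{FP}^{\#\mathrm P}$-complete for every rational $\theta\in(0,1)$, even on inputs whose value is promised to be at least $\theta$.*

For a non-hierarchical query, the dependence on $1/\theta$ cannot be polynomial unless all of #P is computable in polynomial time. Indeed, if some value is nonzero, then some value is at least $1/|D|$.

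#### 4.1.1 Tractability side

By Lemma 2.1, a large value gives a small set of facts that meets every member of the lineage. Branching on these facts leaves a union of hierarchical queries over shared relations, and in general such unions can be hard [DS12]. The next lemma shows that, for a cross-free query, the different hierarchies are compatible.

**Lemma 4.2.** *Let $q$ be a cross-free CQ without self-joins. Suppose that we are given $D$ and a set $K$ of constants such that every homomorphism from $q$ to $D$ maps all variables of some atom into $K$. Then $P_{\mathrm{Lin}(D,q)}$ can be computed in time $2^{O((|K|+v)^v)}|D|^{O(1)}$.*

*Proof.* Discard the facts that match no atom. Each remaining fact $e$ matches exactly one atom, and gives a value $e[x]$ to each variable $x$ of that atom. We first rewrite the database, and then apply dynamic programming.

*Rewriting.* Fix an order of the variables in which $x$ precedes $y$ whenever $|A_x|>|A_y|$. The *address* of $e$ is the sequence of all pairs $(x,e[x])$ with $e[x]\notin K$, listed in this order. The prefixes of addresses form a tree with at most $v|D|+1$ nodes, whose root is the empty sequence. We regard the other nodes as new constants.

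Define $\tilde e$ as follows. For each $x$ with $e[x]\notin K$, write in the positions of $x$ the prefix of the address that ends with $(x,e[x])$. Let $\tilde D$ consist of the facts $\tilde e$, each with the address and the endogenous or exogenous status of $e$. Let $\pi$ send each new constant to the value in its last pair and fix all old constants. Then $\pi(\tilde e)=e$, so $e\mapsto\tilde e$ is a bijection.

We claim that this bijection preserves the lineage. A homomorphism to $\tilde D$, composed with $\pi$, is a homomorphism to $D$ that uses the corresponding facts.

Conversely, let $h$ be a homomorphism to $D$, and let $Y=\{x:h(x)\notin K\}$. Some atom contains no variable of $Y$. As $q$ is cross-free, the sets $A_x$ with $x\in Y$ are pairwise nested or disjoint. Take $x\in Y$, an atom $\alpha\in A_x$, and a variable $y\in Y$ that precedes $x$. Then $y$ occurs in $\alpha$ if and only if $A_y\supseteq A_x$, and this condition does not depend on $\alpha$. Therefore the prefix of the address of $h(\alpha)$ that ends with $(x,h(x))$ is the same for all $\alpha\in A_x$. Let $\tilde h(x)$ be this prefix, and let $\tilde h$ agree with $h$ outside $Y$. Then $\tilde h$ maps each atom $\alpha$ to the copy of $h(\alpha)$. This proves the claim.

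*Types.* For a node $\nu$, let $\tilde D_\nu$ be the set of facts whose address begins with $\nu$. Let $K_\nu$ consist of $K$ and the nonempty prefixes of $\nu$, including $\nu$ itself unless it is the root. For $B\subseteq q$, let $\partial B$ be the set of variables that occur both in $B$ and in $q\setminus B$.

The *$\nu$-type* of a set $E\subseteq\tilde D_\nu$ is the set of all pairs $(B,\eta)$ such that $B\subseteq q$ and the map $\eta:\partial B\to K_\nu$ extends to a homomorphism from $B$ to $E$. There are at most $2^k(|K|+v)^v$ possible pairs, and so $2^{O((|K|+v)^v)}$ types. Types can be updated by two rules.

(a) If $\nu'$ is a child of $\nu$ and $E\subseteq\tilde D_{\nu'}$, the $\nu$-type of $E$ consists of those pairs in its $\nu'$-type whose map takes values in $K_\nu$.

(b) Let $E_1,E_2\subseteq\tilde D_\nu$ be disjoint, and suppose that every value of a variable that occurs in both sets belongs to $K_\nu$. Then $(B,\eta)$ is in the $\nu$-type of $E_1\cup E_2$ if and only if there are pairs $(B_i,\eta_i)$ in the $\nu$-types of the $E_i$ such that $B$ is the disjoint union of $B_1$ and $B_2$, the maps $\eta_1,\eta_2$ agree on their common variables, and $\eta$ is the restriction of $\eta_1\cup\eta_2$ to $\partial B$.

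Rule (a) is immediate. For (b), take a homomorphism witnessing $(B,\eta)$, and let $B_i$ be the set of atoms that it maps into $E_i$. A variable of $\partial B_i$ either lies in $\partial B$ or occurs in both $B_1$ and $B_2$. In either case its value is in $K_\nu$, so restriction gives the two required pairs. Conversely, every variable common to $B_1$ and $B_2$ lies in $\partial B_1\cap\partial B_2$, so witnesses for the two pairs can be combined.

*Computation.* Keep all exogenous facts, and keep each endogenous fact independently with probability $p$. For each node $\nu$, from the leaves upward, we compute the distribution of the $\nu$-type of the surviving part of $\tilde D_\nu$.

The set $\tilde D_\nu$ is partitioned into the single facts with address $\nu$ and the sets $\tilde D_{\nu'}$ for the children $\nu'$. The distribution for a single fact is computed directly, and that for a child by (a). Different parts are independent, and their common values of variables lie in $K_\nu$. So we can merge them one at a time by (b), multiplying and adding probabilities. Every probability is a polynomial of degree at most $|D|$, with integer coefficients of $O(|D|)$ bits.

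At the root, $q$ holds exactly when the type contains the pair with $B=q$ and the empty map. We sum the probabilities of these types. ∎

*Proof of Theorem 4.1(1).* Compute the lineage, and greedily choose a maximal collection of pairwise disjoint members. If $\emptyset$ is a member, or if more than $\theta^{-k}+1$ members are chosen, then all values are below $\theta$ by Lemma 2.1.

Otherwise, let $K$ be the set of values of variables in the facts of the chosen members. Then $|K|\le vk(\theta^{-k}+1)$. By maximality, every homomorphism uses one of these facts, so $K$ meets the hypothesis of Lemma 4.2. It still does after a fact $f$ is deleted or made exogenous. The lemma therefore gives $P^-$ and $P^+$ for every $f$, and (1) gives its Shapley value. ∎

#### 4.1.2 Hardness side

We use the standard encoding of a bipartite graph in a non-hierarchical query; see [LBKS21]. Let $\alpha_x,\alpha_{xy},\alpha_y$ be as in Definition 3.2, and let $G$ be a bipartite graph with at least one edge. For each edge, map $x$ to its left endpoint, $y$ to its right endpoint, and all other variables to one fresh constant. The database is the union of the images of the query under these maps.

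As there are no self-joins, these maps are the only homomorphisms. The facts of $\alpha_x$ and $\alpha_y$ correspond to the non-isolated vertices. Making exactly these facts endogenous gives the lineage
$$\chi_G=\bigvee_{\{a,b\}\text{ an edge of }G}a\wedge b.$$
An atom $\alpha_0$ that contains neither $x$ nor $y$ has a single fact $f$. Making it endogenous as well gives the lineage $f\wedge\chi_G$.

*Proof of Theorem 4.1(2).* The number of orders in which $f$ is pivotal is a #P function, which gives membership.

For hardness, let $G$ be bipartite with $n$ vertices. Add a disjoint star with $j$ leaves, apply the encoding, and make the center of the star exogenous. The lineage is $f\wedge(\chi_G\vee e_1\vee\dots\vee e_j)$, so
$$\mathrm{Shapley}(D,q,f)=1-\int t^jI_G\ \ge\ 1-\frac1{j+1}.\tag{4}$$
Choose $j_0\ge1$ with $1-1/(j_0+1)\ge\theta$. Compute (4) for $j=j_0,\dots,j_0+n$, and apply Lemma 2.2 with $W=t^{j_0}$. ∎

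### 4.2 Fixed Thresholds

**Theorem 4.3.** *Let $q$ be a Boolean CQ without self-joins.*

1. *If $q^\circ$ is cross-free, then $\mathsf{Threshold}_\theta(q)$ is decidable in polynomial time for every fixed rational $\theta\in(0,1]$.*
2. *Otherwise, for every $\theta\in\{1/2,1/3,1/4,\dots\}$, the problem $\mathsf{Threshold}_\theta(q)$ is in PP and is #P-hard. Hence it is PP-complete under Turing reductions.*

#### 4.2.1 Tractability side

For a fact in a flat component, we must compare $\theta$ with a value that may be #P-hard to compute. We do so with a version, for monotone formulas, of the sunflower method of [AW21, Tan22].

For $r\ge1$, a $k$-family $\mathcal G$ is an *$r$-kernel* of a $k$-family $\mathcal F$ if the following hold.

- (K1) Every member of $\mathcal F$ includes a member of $\mathcal G$.
- (K2) For every $C\in\mathcal G\setminus\mathcal F$, there are $r+1$ members $C_0,\dots,C_r$ of $\mathcal F$ that include $C$ and whose differences $C_i\setminus C$ are pairwise disjoint.

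**Lemma 4.4.** *If $\mathcal G$ is an $r$-kernel of $\mathcal F$, then $0\le P_{\mathcal G}(p)-P_{\mathcal F}(p)\le|\mathcal G|(1-p^k)^r$ on $[0,1]$. Moreover, for every $f$,*
$$|\mathrm{Shapley}(\mathcal F,f)-\mathrm{Shapley}(\mathcal G,f)|\le|\mathcal G|\,r^{-1/k}.$$

*Proof.* By (K1), a set that satisfies $\mathcal F$ satisfies $\mathcal G$. If a set satisfies $\mathcal G$ but not $\mathcal F$, then for some $C\in\mathcal G\setminus\mathcal F$ it includes none of the differences in (K2). At least $r$ of these differences avoid $f$. A union bound gives the first claim, for each of $P$, $P^+$ and $P^-$. Hence $|\Delta_{\mathcal G,f}-\Delta_{\mathcal F,f}|\le|\mathcal G|(1-p^k)^r$, and we apply (1) and (3). ∎

The accuracy of a kernel can be made as good as we like in terms of its own size.

**Lemma 4.5.** *Fix $k$ and a function $\rho:\mathbb N\to\mathbb N_{>0}$. There are a constant $g^*$ and a polynomial-time algorithm that, given a $k$-family $\mathcal F$, returns a $\rho(|\mathcal G|)$-kernel $\mathcal G$ of $\mathcal F$ with $|\mathcal G|\le g^*$.*

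*Proof.* Start with $\mathcal G=\{\emptyset\}$, which satisfies (K1). In each round, for every $C\in\mathcal G\setminus\mathcal F$, greedily choose a maximal collection of pairwise disjoint sets $C'\setminus C$ with $C\subset C'\in\mathcal F$. If every collection has more than $\rho(|\mathcal G|)$ sets, stop.

Otherwise, take a $C$ whose collection has at most $\rho(|\mathcal G|)$ sets, and let $U$ be their union. Replace $C$ by the sets $C\cup\{e\}$ with $e\in U$. Every difference $C'\setminus C$ is nonempty and so meets $U$, which preserves (K1). The new sets are subsets of members of $\mathcal F$, so $\mathcal G$ remains a $k$-family.

Let $n_i$ be the number of members of $\mathcal G$ of size $i$. A round decreases some $n_i$ by one, increases $n_{i+1}$ by at most $k\rho(n_0+\dots+n_k)$, and changes no other count. The sequences of vectors that start at $(1,0,\dots,0)$ and obey this rule form a finitely branching tree that depends only on $k$ and $\rho$. Each step decreases the vector lexicographically, so the tree has no infinite branch. By König's lemma it is finite. This bounds both $|\mathcal G|$ and the number of rounds. Only finitely many values of $\rho$ are used, and they can be built into the algorithm. ∎

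*Proof of Theorem 4.3(1).* In a flat component, one fact determines an entire homomorphism. Its lineage $\mathcal F$ therefore has pairwise disjoint members, and $P_{\mathcal F}=1-\prod_{C\in\mathcal F}(1-p^{|C|})$. If the relation of $f$ does not occur in $q$, the value is zero. Two cases remain.

*The relation of $f$ occurs in $q^\circ$.* By (2), $\mathrm{Shapley}(D,q,f)\le\mathrm{Shapley}(D,q^\circ,f)$. Run the algorithm of Theorem 4.1 on $q^\circ$. If it reports that all values are below $\theta$, reject. Otherwise it computes $\Delta_{\mathrm{Lin}(D,q^\circ),f}$. Multiply this by the polynomials of the flat components and integrate.

*The relation of $f$ occurs in a flat component.* Let $\mathcal F_1$ be the lineage of this component, and let $\mathcal F$ be the lineage of the rest of $q$, which is $\{\emptyset\}$ if the rest is empty. By (2) and Lemma 2.1, we can reject unless $\emptyset\notin\mathcal F_1$, $|\mathcal F_1|\le\theta^{-k}+1$, and $f$ belongs to some $C_0\in\mathcal F_1$. Then
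$$w=\Delta_{\mathcal F_1,f}=p^{|C_0|-1}\prod_{C\in\mathcal F_1\setminus\{C_0\}}(1-p^{|C|})$$
is an integer polynomial of degree at most $d=\lceil k(\theta^{-k}+1)\rceil$, and $0<w\le1$ on $(0,1)$. For a family $\mathcal G$, put $\Lambda(\mathcal G)=\int_0^1wP_{\mathcal G}\,dp$. The value of $f$ is $\Lambda(\mathcal F)$.

Let $\kappa$ be the denominator of $\theta$. If $\mathcal G$ is a $k$-family with $g$ members, then $\Lambda(\mathcal G)$ is a multiple of $1/(d+kg+1)!$. So it either equals $\theta$ or differs from it by at least $\gamma_g=1/(\kappa\,(d+kg+1)!)$. Choose $\rho$ with $g\,\rho(g)^{-1/k}<\gamma_g$ for all $g$. Compute a kernel $\mathcal G$ of $\mathcal F$ by Lemma 4.5, and compute $\Lambda(\mathcal G)$ by brute force. By Lemma 4.4 and (3),
$$0\le\Lambda(\mathcal G)-\Lambda(\mathcal F)<\gamma_{|\mathcal G|}.$$
Accept if $\Lambda(\mathcal G)>\theta$, and reject if $\Lambda(\mathcal G)<\theta$.

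If $\Lambda(\mathcal G)=\theta$, check whether every member of $\mathcal G$ satisfies $\mathcal F$. If so, then $P_{\mathcal F}=P_{\mathcal G}$, and we accept. If not, then $P_{\mathcal F}<P_{\mathcal G}$ throughout $(0,1)$, so $\Lambda(\mathcal F)<\theta$, and we reject. ∎

#### 4.2.2 Hardness side

Fix $\theta=1/(c+1)$ for an integer $c\ge1$. For $N\ge c$, put
$$w_N(t)=t^c+(1-t)t^N.$$
Note that $t^c\le w_N\le1$ on $[0,1]$. We first remove the query from the problem.

**Lemma 4.6.** *Let $q$ be a CQ without self-joins such that $q^\circ$ is not cross-free. Given a bipartite graph $\Gamma$ with at least one edge, and $N\ge c$ in unary, we can construct $D$ and $f$ in polynomial time such that*
$$\Delta_{\mathrm{Lin}(D,q),f}(1-t)=w_N(t)\,(1-I_\Gamma(t)).$$
*Consequently, $\mathrm{Shapley}(D,q,f)\ge\theta$ if and only if*
$$\int w_NI_\Gamma\le\frac1{(N+1)(N+2)}.\tag{5}$$

*Proof.* Consider the following formula over fresh facts:
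$$\psi=\big(e_0\wedge(e_1\vee\dots\vee e_{N-c+1})\big)\vee e'_1\vee\dots\vee e'_{c-1}.$$
It is false with probability $t^{c-1}(t+(1-t)t^{N-c+1})=w_N(t)$.

Every non-flat component has a database with lineage $\psi$. To see this, choose atoms $\beta,\beta'$ of the component and a variable $z$ that occurs in $\beta'$ but not in $\beta$. Take the $N-c+1$ maps that send $z$ to distinct constants and all other variables to one fresh constant. In the union of their images, make the facts of $\beta$ and $\beta'$ endogenous. This gives the first disjunct of $\psi$. A single image with one endogenous fact gives a disjunct $e'_i$. Since the component is connected, a union of such databases, over disjoint values for the variables, has as its lineage the disjunction of their lineages.

Take a crossing pair in $q^\circ$. The atoms $\alpha_x,\alpha_{xy},\alpha_y$ lie in one component $q_1$, which is not flat.

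- If $\alpha_0\in q_1$, the encoding of Section 4.1.2 and a disjoint union give $q_1$ the lineage $(f\wedge\chi_\Gamma)\vee\psi$.
- Otherwise, $\alpha_0$ lies in another non-flat component $q_2$. Give $q_1$ the lineage $\chi_\Gamma$, and give $q_2$ the lineage $f\vee\psi$.

Satisfy all remaining components by exogenous facts. In both cases, $f$ is pivotal exactly when $\chi_\Gamma$ is true and $\psi$ is false. This proves the formula for $\Delta$. The last claim follows from $\int w_N=\theta+1/((N+1)(N+2))$. ∎

Each test of (5) returns a single bit. To recover exact numbers from such bits, we build switches that change the left side by known amounts, down to exponentially small ones.

**Proposition 4.7.** *For every fixed $c\ge1$, it is #P-hard to decide (5), given a bipartite graph $\Gamma$ with at least one edge and $N\ge c$ in unary.*

*Proof.* We count the independent sets of a bipartite graph $G$ with $n$ vertices. We may assume that $n$ exceeds a constant that depends only on $c$. Put
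$$J=10n,\qquad u=J^2,\qquad \ell=u^9,\qquad m=u\ell=u^{10}.$$

*Step 1: adding polynomials.* A *block* is a bipartite graph with $\ell$ vertices on each side. We pad smaller graphs with isolated vertices, which does not change their polynomials. The *chain* of blocks $G_0,\dots,G_u$ is their disjoint union, together with all edges from the left side of $G_i$ to the right side of $G_j$ for $i<j$. This is a bipartite graph $\Gamma$, and we claim that
$$I_\Gamma=t^{u\ell}\Big(\sum_{i=0}^uI_{G_i}-u\,t^\ell\Big).\tag{6}$$

Given a set of vertices, let $i$ be the first index for which it contains a left vertex of $G_i$, and let $i=u$ if there is none. The set is independent exactly when it is independent inside $G_i$ and contains no right vertex of a later block. The earlier left sides and the later right sides have $u\ell$ vertices in total. So an index $i<u$ contributes $t^{u\ell}(I_{G_i}-t^\ell)$, and the index $u$ contributes $t^{u\ell}I_{G_u}$. This proves (6).

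*Step 2: switches.* For even $j\ge2$, let $C_j$ be the cycle of length $j$, where $C_2$ is a single edge. Then
$$I_{C_j}=\operatorname{tr}(T^j),\qquad T=\begin{pmatrix}t&1-t\\t&0\end{pmatrix}.$$
Every $2\times2$ matrix $X$ satisfies $(\operatorname{tr}X)^2-\operatorname{tr}(X^2)=2\det X$. Taking $X=T^j$ gives
$$I_{C_j}^2-I_{C_{2j}}=2t^j(1-t)^j.$$
The *$s$-fold blow-up* of a graph replaces each vertex by $s$ copies and each edge by a complete bipartite graph. Its effect on the polynomial is to substitute $t^s$ for $t$.

For even $j\in[2,J]$ and an integer $s\in[u,u^8]$, a *$(j,s)$-switch* is a block with two settings. When *off*, it is the $s$-fold blow-up of $C_{2j}$. When *on*, it is the $s$-fold blow-up of two disjoint copies of $C_j$. Both fit in a block, as $js\le\ell$. By (6), turning the switch on increases $\int w_NI_\Gamma$ by
$$\delta(j,s)=2\int w_N\,t^{m+sj}(1-t^s)^j,$$
whatever the other blocks are.

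Put $d(j,s)=2\,j!\,s^j/m^{j+1}$. For every $N\ge c$,
$$d(j,s)/3\le\delta(j,s)\le d(j,s).\tag{7}$$
For the upper bound, use $w_N\le1$ and $1-t^s\le s(1-t)$ to get $\delta(j,s)\le2s^j\int t^m(1-t)^j\le d(j,s)$. For the lower bound, use $w_N\ge t^c$ and $1-t^s\ge st^s(1-t)$ to get
$$\delta(j,s)\ge2s^j\int t^{m+c+2sj}(1-t)^j\ge\frac{2s^jj!}{(m+3\ell)^{j+1}}=\frac{d(j,s)}{(1+3/u)^{j+1}}.$$
The last denominator is less than $3$, because $3(J+1)\le u$.

*Step 3: switches at every scale.* We claim that for each $\varepsilon\in[u^{-8J},u^{-14}]$ there is a switch such that, for all $N\ge c$,
$$\varepsilon/9\le\delta(j,s)\le\varepsilon.\tag{8}$$
Since $d(J,u)\le u^{-8J}$, there is a least even $j\in[2,J]$ with $d(j,u)\le\varepsilon$. For this $j$ we have $d(j,u^8)>\varepsilon$. Indeed, $d(2,u^8)=4u^{-14}$, and for $j\ge4$,
$$d(j,u^8)=j(j-1)\,u^{7j-18}\,d(j-2,u)>\varepsilon.$$
Take the largest $s\in[u,u^8)$ with $d(j,s)\le\varepsilon$. Since $d(j,s+1)/d(j,s)=(1+1/s)^j<3$, we have $d(j,s)>\varepsilon/3$. Now (7) gives (8). The pair $(j,s)$ can be found in polynomial time.

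Let $\varepsilon_i=2^{1-i}u^{-14}$, and let $b$ be the largest index with $\varepsilon_b\ge u^{-8J}$. For each $i=1,\dots,b$, take 18 copies of a switch that satisfies (8) for $\varepsilon_i$. There are $18b\le144J\log_2u\le u$ switches. Place them among the blocks $G_1,\dots,G_u$, and make the rest of these blocks edgeless. The block $G_0$ is reserved for the graph to be measured.

*Step 4: choosing $N$.* Let $I_0$ be the polynomial of the chain when $G_0$ is edgeless and all switches are off. We can compute it from (6) and the trace formula. The polynomial of every block lies between $t^\ell$ and $1$, so
$$t^{m+\ell}\le I_0\le t^m+u(t^m-t^{m+\ell}).$$
Integrating and using $u\ell=m$, we get $1/(2m)\le\int w_NI_0\le2/m$ for all $N\ge c$. Define
$$\Phi(N)=\frac1{(N+1)(N+2)}-\int w_NI_0=\int(1-t)t^N(1-I_0)-\int t^cI_0.$$
Then $\Phi(c)>0$ and $\Phi(2u^5)<0$. By trying all intermediate values, find $N<2u^5$ with $\Phi(N)\ge0>\Phi(N+1)$. The second inequality implies $(N+2)(N+3)>m/2$, and hence $N+1\ge u^5/2$. Therefore
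$$0\le\Phi(N)\le\Phi(N)-\Phi(N+1)\le\int(1-t)^2t^N\le\frac2{(N+1)^3}\le u^{-14}.$$
This $N$ stays fixed from now on. We can compute $\Phi(N)$ and every $\delta(j,s)$ exactly.

*Step 5: measuring a graph.* Let $H$ be a bipartite graph with at most $2n+2$ vertices. We show how to compute
$$\lambda(H)=\int w_N\,t^m(1-I_H)$$
with an oracle for (5). The graph has at most $u$ edges, so $1-I_H\le u(1-t)^2$. Hence $0\le\lambda(H)\le2u/m^3\le u^{-14}$, and the number $z=\Phi(N)+\lambda(H)$ lies in $[0,\varepsilon_0]$.

Take $G_0=H$. Let $X$ be the set of switches that are on, and let $\delta(X)$ be the sum of their increments. By (6), inequality (5) holds if and only if $\delta(X)\le z$.

Start with $X=\emptyset$, and visit the switches in the order of their scales $i=1,\dots,b$. Turn each switch on, and leave it on if the oracle still accepts. After scale $i$ we have $0\le z-\delta(X)\le\varepsilon_i$, by induction. If a switch of this scale was refused, the remainder is smaller than its increment, which is at most $\varepsilon_i$. If all 18 were accepted, the remainder is at most $\varepsilon_{i-1}-18\varepsilon_i/9=0$.

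We have thus located $\lambda(H)$ in a known interval of length $\varepsilon_b<2u^{-80n}$. The integrand of $\lambda(H)$ is an integer polynomial whose exponents lie in
$$[m+c,\ m+c+2n+2]\ \cup\ [m+N,\ m+N+2n+3].$$
Let $Q$ be the product of $i+1$ over the at most $4n+7$ integers $i$ in this set. Then $Q\lambda(H)$ is an integer, and $Q\le u^{11(4n+7)}<1/\varepsilon_b$. The interval contains only one multiple of $1/Q$, and this determines $\lambda(H)$.

*Step 6: counting.* For $i=0,\dots,n+1$, let $H_i$ be the disjoint union of $G$ and a star with $i$ leaves. The polynomial of the star is $t+(1-t)t^i$. Hence
$$\lambda(H_{i+1})-\lambda(H_i)=\int w_N\,t^m(1-t)^2\,t^iI_G\qquad(i=0,\dots,n).$$
Lemma 2.2 with $W=w_Nt^m(1-t)^2$ now gives the number of independent sets of $G$. All graph sizes, degrees and bit lengths above are polynomial in $n$. ∎

*Proof of Theorem 4.3(2).* The problem compares a #P function, the number of orders in which $f$ is pivotal, with $\theta\cdot|D_{\mathsf n}|!$. So it is in PP. Hardness follows from Lemma 4.6 and Proposition 4.7. ∎

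### 4.3 Unions of Conjunctive Queries

Hard thresholds are exceptional, even in the presence of self-joins and unions. Let $\Sigma_k$ be the set of all numbers $\mathrm{Shapley}(\mathcal F,f)$, where $\mathcal F$ is a $k$-family. First-order formulas below have separate symbols for the endogenous and exogenous parts of each relation.

**Theorem 4.8.** *The set $\Sigma_k\subseteq\mathbb Q\cap[0,1]$ is closed in $\mathbb R$, and hence nowhere dense. Let $q$ be a Boolean UCQ with at most $k$ atoms in each CQ, and let $\theta\in(0,1]\setminus\Sigma_k$. For each relation, there is a first-order formula that, on every database $D$, returns exactly the endogenous facts $f$ of that relation with $\mathrm{Shapley}(D,q,f)\ge\theta$.*

*Proof.* Fix a real $\theta\notin\Sigma_k$. Up to renaming, there are finitely many pairs $(\mathcal G,f)$ in which $\mathcal G$ is a $k$-family with at most $g$ members. Let $\gamma_g>0$ be the distance from $\theta$ to the set of their values. Choose $\rho$ with $g\,\rho(g)^{-1/k}\le\gamma_g/2$, and let $g^*$ be given by Lemma 4.5.

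Suppose that $\mathcal G$ is a $\rho(|\mathcal G|)$-kernel of $\mathcal F$ with $|\mathcal G|\le g^*$. By Lemma 4.4, $\mathrm{Shapley}(\mathcal F,f)$ lies on the same side of $\theta$ as $\mathrm{Shapley}(\mathcal G,f)$, at distance at least $\gamma_{g^*}/2$ from $\theta$. Every $k$-family has such a kernel, so a neighborhood of $\theta$ avoids $\Sigma_k$. Thus $\Sigma_k$ is closed. As it consists of rationals, it contains no interval.

It also follows that $\mathrm{Shapley}(D,q,f)\ge\theta$ if and only if the lineage has such a kernel $\mathcal G$ with $\mathrm{Shapley}(\mathcal G,f)>\theta$. Take the finite disjunction over the isomorphism types of these pairs $(\mathcal G,f)$. For each type, existentially quantify the at most $kg^*$ endogenous facts of $\mathcal G$, state that they are distinct, and state which of them, if any, is $f$. Condition (K1) quantifies universally over one homomorphism. Condition (K2) quantifies existentially over a bounded number of homomorphisms and compares their endogenous facts. Both are first-order. ∎

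For example, every irrational threshold is first-order definable. Also, whenever a sequence of Shapley values for a fixed UCQ converges, its limit is rational.

**Remark 4.9.** The gaps disappear for the reachability query considered in [LBKS21]. Take an edge $f$ from $a$ to $b$, together with $M$ internally disjoint paths of length $n$ from $a$ to $b$, with all edges endogenous. The value of $f$ is $\int_0^1(1-p^n)^M\,dp$. For $\theta\in(0,1)$ and $M=\lceil\theta^{-n}\rceil$, the integrand tends to $1$ below $\theta$ and to $0$ above it. So the value tends to $\theta$, and the values of this query are dense in $[0,1]$.

## 5 Related Measures

The *causal effect* of Salimi et al. [SBSV16], which equals the Banzhaf power index [LBKS21], is
$$\mathrm{CE}(D,q,f)=\Delta_{\mathrm{Lin}(D,q),f}(1/2).$$
It has the same two tractability boundaries.

**Proposition 5.1.** *Theorems 4.1, 4.3(1) and 4.8 hold for the causal effect, with $\Sigma_k$ defined as the set of its values on $k$-families. Theorem 4.3(2) holds for the causal effect with $\theta=1/2$.*

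*Proof.* For the positive results, replace integration by evaluation at $p=1/2$. The estimate $r^{-1/k}$ becomes $(1-2^{-k})^r$, and the bound of Lemma 2.1 becomes $2^k\ln(1/\theta)+1$. In Section 4.2.1, the degree bound $d$ changes accordingly, and the denominator $(d+kg+1)!$ becomes $2^{d+kg}$. The arguments are otherwise unchanged.

For Theorem 4.1(2), the database used for (4) gives $\mathrm{CE}(D,q,f)=1-2^{-j}I_G(1/2)$. A single sufficiently large $j$ completes the reduction.

For the threshold $1/2$, apply Lemma 4.6 with $c=1$. It gives $\mathrm{CE}(D,q,f)=\frac12(1+2^{-N})(1-I_\Gamma(1/2))$. So we can test whether
$$I_\Gamma(1/2)\le\frac1{2^N+1}.\tag{9}$$
Let $G$ be bipartite with $n\ge2$ vertices and $x$ independent sets. We show how to test $x\le M$ for a given $M\in\{1,\dots,2^n\}$. Binary search then finds $x$.

Write $1-M2^{-n}=\sum_{i\in Z}2^{-i}$ with $Z\subseteq\{1,\dots,n\}$, and choose $a$ with $n+2\le2^a<2n+4$. Form a chain with side size $\ell=3n$ and $G_0=G$. The other blocks are two stars with $i$ leaves for each $i\in Z$, and $2^a-|Z|-1$ edgeless graphs. There are $u=2^a+|Z|-1\le3n+2$ such blocks, and at $t=1/2$ their polynomials sum to $2^a-M2^{-n}$. Identity (6) holds for all $u$ and $\ell$, so
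$$2^{u\ell}I_\Gamma(1/2)=2^a+(x-M)2^{-n}-u2^{-\ell}.$$
With $N=u\ell-a$, inequality (9) becomes
$$(x-M)2^{-n}\le u2^{-\ell}-\frac{2^a}{2^N+1}.$$
The right side is less than $2^{-n}$, since $u<4^n$. It is nonnegative, since $2a\le(u-1)\ell$. Hence (9) holds exactly when $x\le M$. ∎

## 6 Conclusions

For Boolean CQs without self-joins, we classified the complexity of computing large Shapley values, and determined the queries for which all fixed rational thresholds are tractable. Both boundaries lie strictly beyond the hierarchical queries. For cross-free queries, hardness requires databases in which every fact has a small share. For all UCQs, the thresholds outside a nowhere dense set are first-order definable.

Several questions remain. We do not have the two dichotomies for queries with self-joins, or for databases without exogenous facts. When $q^\circ$ is not cross-free, we know that $1/2,1/3,\dots$ are hard thresholds and that all thresholds outside $\Sigma_k$ are easy, but we have not classified the others. We do not know whether the hard thresholds are PP-complete under many-one reductions. Finally, Lemma 4.5 gives no useful bound on the size of a kernel. A practical form of Theorem 4.8 would need explicit bounds on the gaps in $\Sigma_k$.
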